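# Newton's method for linear inequality systems: a lower bound for a general class of line searches, and PSPACE-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method solves linear inequalities by minimizing the sum of squared violations. We construct consistent systems in $m$ unknowns, with coefficients of polynomial length, on which it needs $2^{\Omega(m^{1/3})}$ iterations from a specified starting point. The bound holds for every step length rule with two properties: the objective never exceeds its initial value, and the step length lies in $[\theta,1]$, for a fixed $\theta>0$, whenever the full step violates no inequality outside the active set. For $\theta=1$, and for exact line search, the bound is $2^{\Omega(m)}$. With exact line search, or Armijo backtracking with parameter below $1/2$, it is PSPACE-hard to find the sign of one coordinate of the first iterate that meets a given tolerance. Exact arithmetic is assumed.

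*Keywords:* Linear inequalities; Piecewise-quadratic functions; Newton's method; Line search; Complexity

## 1. Introduction and background

Let $A$ be a real $m\times n$ matrix with columns $a_i$. A solution of

$$A^Ty\le c \tag{1}$$

can be sought by minimizing

$$F(y)=\tfrac12\sum_{i=1}^n\min\{0,s_i(y)\}^2,\qquad s(y)=c-A^Ty. \tag{2}$$

An iteration of Newton's method treats the violated inequalities, and possibly some binding ones, as equations. It solves them in the least squares sense and moves some distance towards the result.

Finite termination of this scheme was studied by Han (1980), Bramley and Winnicka (1996) and Pınar (1998). Closely related algorithms are used for resistor networks (Katznelson, 1965), robust regression (Madsen and Nielsen, 1990) and support vector machines (Mangasarian, 2002; Keerthi and DeCoste, 2005). Pınar observed slowly growing iteration counts on random consistent systems. He identified the generalized Hessian and the step length as the main matters of design. We ask whether these choices can be made so that the iteration count is polynomial.

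To our knowledge, no superpolynomial lower bound has been published for this method with any of the usual line searches. For the related Newton-min algorithm with the Harker–Pang line search, Dussault et al. (2019) proved a linear lower bound. Without a line search such methods can cycle; see Ben Gharbia and Gilbert (2012) and Curtis et al. (2015).

Much more is known about methods that change the active set by one element at a time. Exponential examples exist for the simplex method (Klee and Minty, 1972), parametric programming (Murty, 1980) and Wolfe's method (De Loera et al., 2020). Bach et al. (2025) obtained a bound for all pivot rules of the active set method, but for *maximizing* a convex function. Predicting the course of an algorithm is PSPACE-hard for Dantzig's rule (Fearnley and Savani, 2015) and for Wolfe's method (Disser and Mosis, 2026). These results do not apply to (2). A Newton step can cross many hyperplanes, and the line search has a continuum of choices whose effects persist in later iterations.

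We obtain two results.

1. One consistent system, with at most two unknowns per inequality, defeats a whole class of step length rules (Theorem 4.1). A rule must keep $F$ at or below its initial value, and must take a step of length in $[\theta,1]$ when the full step violates no inequality outside the active set. All other decisions may use complete knowledge of the problem and its solution. The class includes Armijo backtracking, its usual nonmonotone version, and Wolfe or Goldstein steps of length at most one. The same system defeats unrestricted exact line search, and hence the algorithms of Han, Bramley–Winnicka and Pınar.
2. With exact line search, or Armijo backtracking with parameter below $1/2$, the method can carry out any polynomial space computation while solving a consistent system. Predicting its output for a given tolerance is therefore PSPACE-hard (Theorem 5.1).

Our building block is a Klee–Minty type chain describing the iterated tent map, a map also used by Yarotsky (2017). The new ingredient is the interleaving of many chains. A line search can influence a chain by violating one of its inequalities heavily, but the steps forced by the other chains remove that violation before it can be exploited. For the second result we follow Fearnley and Savani in letting an exponentially long process drive a circuit. The three-phase timing of the circuit is borrowed from the parametron (Goto, 1959).

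Section 2 describes the systems and Section 3 the class of algorithms. The lower bound is proved in Section 4 and the hardness result in Section 5.

## 2. A family of systems and basic properties of $F$

Fix an integer $k\ge4$ and a number $\theta\in[2^{-k},1]$. For an integer $N\ge\max\{20,1/\theta\}$ put

$$m=N(k+1)+1,\qquad \delta=\frac{2^{1-k}}{N},\qquad L=2^{k+1},\qquad \epsilon=\frac1{1000Lm^2},$$

$$f_i=\epsilon^{i+1},\qquad \gamma=f_k/8,\qquad K=\epsilon^{-8ak},$$

where the integer $a$ is a sufficiently large absolute constant. We require

$$(1-\theta)^{N-1}K\le\epsilon. \tag{3}$$

If $\theta=1$, take $N=20$. Otherwise take $N=\lceil a'k^2/\theta\rceil$. Then $\log(K/\epsilon)=O(ak(k+\log a'))$, so (3) holds for a large absolute constant $a'$.

The symbol $O_*(u)$ denotes a quantity of norm at most $u\epsilon^{-Ck}$, where $C$ is an absolute constant independent of $a$. Thus $m$, $L$, $1/\delta$, $1/\gamma$ and $1/\theta$ are $O_*(1)$. We write $u\approx v$ if $u-v=O_*(K^{-1/8})$, and $u\lesssim v$ if $u\le v+O_*(K^{-1/8})$. The choice of $a$ makes these errors negligible compared with $\theta\gamma$ and $\delta$.

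The unknown $y$ consists of a scalar $t$ and of $x_{p,i}$, for $0\le p<N$ and $0\le i\le k$. We call $p$ the *chain* and $i$ the *level*, and omit $p$ when it is understood. Each chain has one *wall* at level $0$ and two at every other level. These are the affine functions

$$r_0=t-p\delta-x_0,\qquad r_i^\pm=\pm2x_{i-1}-1-x_i\quad(1\le i\le k).$$

A wall $w$ has weight $K_w=K^{1/4}$ at level $0$ and $K_w=K$ otherwise. Its *force* is $\lambda_w=K_wr_w$. We also use coordinates $\xi\in\mathbb R^m$ given by

$$\xi_*=-t,\qquad \xi_{p,i}=f_i(x_{p,i}-Lt).$$

With $e$ the vector of ones, our system is

$$K^{-1/2}(Ke+\xi)\le0,\qquad K_w^{1/2}r_w\le0\quad\text{for all walls }w. \tag{4}$$

The first $m$ inequalities are called *springs*. There are fewer than $3m$ inequalities in all, and their coefficients have $O(k^2)$ bits.

Define $X_{p,0}(t)=t-p\delta$ and $X_{p,i}=2|X_{p,i-1}|-1$. The point $x=X(t)$ satisfies all wall inequalities. For large $t$ it satisfies the springs too, since $X_{p,i}(t)\le2^it$. Hence (4) is consistent.

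Let $B$ be the box $|t|\le1$, $|x_{p,i}|\le2$. On $B$ all springs are violated, and

$$F=\frac{mK}2+e^T\xi+\frac{\|\xi\|^2}{2K}+\frac12\sum_wK_w\max\{r_w,0\}^2,\qquad |e^T\xi+t|\le0.01. \tag{5}$$

A number $\tau$ is a *fold* of chain $p$ at level $j\in\{1,\dots,k\}$ if $X_{p,j-1}(\tau)=0$. The folds of chain $p$ are the numbers $p\delta+u$, where $u\in(-1,1)$ is a multiple of $N\delta$. Each has a unique level. Consequently the numbers

$$\tau_q=-\tfrac12+q\delta,\qquad 0\le q\le N2^{k-2},$$

are folds that belong to the $N$ chains in cyclic order.

At a fold $\tau$ of level $j$, exactly $k+2$ walls of its chain vanish at $x=X(\tau)$: two at level $j$ and one at every other level. We name them as follows.

- The *old* wall is the wall of level $j$ that vanishes on the curve $X$ just before $\tau$. The *new* wall is the one that vanishes just after $\tau$.
- The wall of a level $i<j$ is a *pull* wall if $X_i'(\tau)<0$.
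- All except the old wall and the pull walls are *fixed*. In particular, the new wall and the wall of level $0$ are fixed.

A set $J$ of walls is *regular* if it has at most one wall per level in every chain, with at most one exceptional chain. In that chain, which we call *locked*, $J$ must consist of the $k+2$ walls of a fold. Thus $|J|\le m$. A level with no wall in $J$ is *missing*.

**Lemma 2.1.** *Let $J$ be regular. Let $\hat y$ be the least squares solution of the springs and the walls in $J$, weighted as in (4) and taken as equations. Mark values at $\hat y$ with a hat.*

*(a) We have $\hat y=O_*(K)$. If no chain is locked, then $\hat t\ge K/2$. If a chain is locked at $\tau$, then $\hat t\approx\tau$.*

*(b) In an unlocked chain, the walls of $J$ satisfy $2\gamma\le\hat\lambda_w\le3\epsilon$. If level $i$ is missing, then $\hat x_i\le-K$, and $\hat r_w\ge K$ for the walls of that level.*

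*(c) In a locked chain, the walls of $J$ satisfy $|\hat\lambda_w|\le2$. The fixed walls have $\hat\lambda_w\ge2\gamma$, the wall of level $0$ has $\hat\lambda_w\ge3/4$, and the old wall has $\hat\lambda_w\le-2^{-k-2}$.*

*(d) If $|J|<m$, then $e^T\hat\xi\le-K/2$. If $|J|=m$, the coefficient matrix of the walls in $J$ has inverse $O_*(1)$.*

*All of this remains true if the least squares objective is augmented by a convex quadratic in $t$ whose linear and quadratic coefficients are $O_*(K^{-3})$.*

**Proof.** Write $r_J=W\xi-b$ and $\hat\xi=K\zeta$. The normal equations are

$$e+\zeta+W^T\hat\lambda=0,\qquad W\zeta=K^{-1}\bigl(b+\operatorname{diag}(K_w^{-1})\hat\lambda\bigr).$$

With or without the added quadratic, their coefficients differ by $O_*(K^{-1})$ from those of

$$e+d+W^T\lambda=0,\qquad Wd=0. \tag{6}$$

Let $(\dot t,\dot x)$ be the vector $d$ in the original coordinates. Put $\phi_*=1-\dot t$ and $\phi_i=f_i\bigl(1+f_i(\dot x_i-L\dot t)\bigr)$. The first part of (6) becomes

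$$\lambda_i^++\lambda_i^-=\phi_i+2(\lambda_{i+1}^+-\lambda_{i+1}^-), \tag{7}$$

$$\sum_p\lambda_{p,0}=\phi_*+L\sum_{p,i}\phi_{p,i}. \tag{8}$$

Here multipliers of walls outside $J$ and of level $k+1$ are zero, and the left side of (7) is $\lambda_0$ for $i=0$.

For arbitrary data $\phi$, these equations determine $\lambda$ with $\lambda=O_*(\|\phi\|)$. In an unlocked chain, use (7) from level $k$ back to level $0$. Then (8) gives $\lambda_0$ in the locked chain, if there is one. Using (7) from both ends of that chain gives its other multipliers, with the difference and the sum of the two at level $j$.

Hence $W$ has independent rows and a pseudoinverse $O_*(1)$. This proves the second part of (d), and gives

$$\hat\xi=Kd+O_*(1),\qquad \hat\lambda=\lambda+O_*(K^{-1}). \tag{9}$$

It remains to examine (6). As $-d$ is an orthogonal projection of $e$, we have $\|d\|,\|e+d\|\le\sqrt m$ and $e^Td=-\|d\|^2$. Therefore

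$$|\dot t|\le\sqrt m,\qquad f_i|\dot x_i|\le2\sqrt m,\qquad L\sum_{p,i}|\phi_{p,i}|\le0.001.$$

If level $i$ is not missing, then $Wd=0$ gives $|\dot x_i|=2|\dot x_{i-1}|$, or $\dot x_0=\dot t$ when $i=0$. In either case $0.9f_i\le\phi_i\le1.1f_i$.

In an unlocked chain, induction from level $k$ in (7) shows that the multiplier of every level present lies in $[f_i/2,2f_i]$. At a missing level, (7) then gives

$$|\phi_i|\le4\epsilon f_i. \tag{10}$$

Thus $\dot x_i\le-0.9/f_i$ there, while $2|\dot x_{i-1}|$ (or $|\dot t|$ when $i=0$) is at most $0.1/f_i$. With (9), this proves (b).

If no chain is locked, (8) gives $|1-\dot t|\le0.01$. This proves (a) in that case.

Suppose a chain is locked at a fold $\tau$ of level $j$. Then $Wd=0$ forces $\dot t=0$, and (8) gives $0.9\le\lambda_0\le1.1$ in that chain. The induction just used bounds the multipliers at levels $i>j$, and puts the sum at level $j$ in $[f_j/2,2f_j]$.

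For $i<j$ let $\sigma_i$ be the sign of $X_i'(\tau)$, and let $\mu_i$ be $\sigma_i$ times the multiplier of level $i$. Put $\mu_j=\lambda_{\rm new}-\lambda_{\rm old}$. Then (7) reads

$$2\mu_{i+1}=\mu_i-\sigma_i\phi_i\qquad(0\le i<j).$$

It follows that $0.8\le2^i\mu_i\le1.2$ for $i\le j$, which proves (c). Since the $k+2$ walls have $\hat r_w=\hat\lambda_w/K_w\approx0$, we also get $\hat t\approx\tau$.

Finally, if $|J|<m$, then either no chain is locked or some level is missing. By the bound on $1-\dot t$, or by (10), some component of $d$ is below $-0.9$. Hence $e^Td\le-0.81$, and (9) completes the proof of (d). □

The starting point $y^0$ has $t=\tau_0+\delta/2$. Its other coordinates are determined by giving force $\gamma$ to the $k+1$ walls of each chain that vanish at $x=X(t)$.

## 3. The Newton algorithm

We study the following scheme.

```
repeat
    choose J with {i : s_i(y) < 0} ⊆ J ⊆ {i : s_i(y) ≤ 0}
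    solve (A_J A_J^T) h = A_J s_J(y)
    choose α > 0
    y ← y + αh
until stop.
```

The matrix $A_JA_J^T$ will be nonsingular in every iteration that we analyse, so the treatment of singular systems is immaterial. Our conditions on the step lengths are these.

- **(S1)** Every iterate satisfies $F(y)\le F(y^0)$.
- **(S2)** If $y+h$ violates no inequality outside $J$, then $\theta\le\alpha\le1$.

Let $\rho(\alpha)=F(y+\alpha h)$, $s_i(\alpha)=s_i(y+\alpha h)$ and $D=\|A_J^Th\|^2$.

**Lemma 3.1.** *We have $D\le2F(y)$ and, for $\alpha\ge0$,*

$$\rho'(\alpha)=(\alpha-1)D+\sum_{i\notin J,\ s_i(\alpha)<0}|s_i(\alpha)\,a_i^Th|\;-\sum_{i\in J,\ s_i(\alpha)>0}|s_i(\alpha)\,a_i^Th|. \tag{11}$$

*The last sum is at most $\alpha D$.*

**Proof.** The vector $A_J^Th$ is an orthogonal projection of $s_J(y)$. This bounds $D$ and shows that $\frac12\|s_J(\alpha)\|^2$ has derivative $(\alpha-1)D$. The two sums correct for the inequalities that have entered or left. For one that has left, $|s_i(\alpha)|\le\alpha|a_i^Th|$. □

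Under the premise of (S2), formula (11) gives $\rho'(\alpha)\le(\alpha-1)D$ on $[0,1]$. The Armijo test

$$\rho(\alpha)\le\rho(0)-\beta\alpha D$$

then holds for all $\alpha\le\min\{1,2(1-\beta)\}$. So backtracking from $\alpha=1$ satisfies (S1) and (S2) for a constant $\theta$, with $\theta=1$ if $\beta\le1/2$. The same is true of the nonmonotone search of Grippo et al. (1986).

Under the same premise, Wolfe's condition $\rho'(\alpha)\ge\beta'\rho'(0)$ forces $\alpha\ge1-\beta'$. Goldstein's condition $\rho(\alpha)\ge\rho(0)-(1-\beta)\alpha D$ forces $\alpha\ge2\beta$. Hence these searches also qualify when confined to $(0,1]$.

Exact line search, which minimizes $\rho$ over all $\alpha\ge0$, may return $\alpha>1$. It is treated in Lemma 4.4.

## 4. Worst-case analysis

We apply the algorithm to (4) from $y^0$, assuming (S1). By convexity, $F\le F(y^0)$ along the entire polygonal path through the iterates.

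A step is a *vertex step* if its set $J$ contains $m$ walls, and an *ordinary step* otherwise. A vertex step is *long* if

$$\theta\le\alpha\le1\qquad\text{or}\qquad|\alpha-1|\le K^{-2/3}.$$

In every step the forces change according to $\lambda_w\leftarrow(1-\alpha)\lambda_w+\alpha\hat\lambda_w$, where $\hat y=y+h$.

Fix $q\ge0$ with $\tau_{q+1}\le0$. On $[\tau_q,\tau_{q+1}]$ each $X_{p,i}$ agrees with an affine function $\bar X_{p,i}$ of slope $\pm2^i$. One wall of each level vanishes on this part of the curve $X$, and we call it *basic*. The basic walls other than the pull walls of $\tau_q$ are called *held*.

A point of $B$ is *in position $q$* if all held walls have force at least $\theta\gamma$ and the old wall of $\tau_q$ is negative. The point $y^0$ is in position $0$.

In each chain define $t_{-1}=t$, and define $t_i$ by $x_i=\bar X_i(t_i)$. The basic wall of level $i$ is then

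$$r_i=\bar X_i'\,(t_{i-1}-t_i). \tag{12}$$

Let $j$ and $j'$ be the levels of $\tau_q$ and $\tau_{q+1}$. In their respective chains, the old wall of $\tau_q$ and the new wall of $\tau_{q+1}$ are

$$r_{\rm old}=r_j-2^{j+1}(t_{j-1}-\tau_q),\qquad r_{\rm new}=r_{j'}+2^{j'+1}(t_{j'-1}-\tau_{q+1}). \tag{13}$$

**Lemma 4.1.** *Suppose that $y\in B$, $F(y)\le F(y^0)$, and all held walls are nonnegative. Then every force is bounded above by $O_*(K^{1/2})$, and $y$ is interior to $B$. Moreover $\tau_q\lesssim t_i\lesssim\tau_{q+1}$ for all $i\ge-1$ in all chains. Every nonbasic wall other than the two in (13) is at most $-\delta$.*

**Proof.** By (5), $K_w\max\{r_w,0\}^2=O_*(1)$. This bounds the forces and gives $r_w\lesssim0$ for every wall.

By (12), a held wall therefore has $t_i\approx t_{i-1}$, and a pull wall has $t_i\lesssim t_{i-1}$. In particular, $t_i\approx t$ in every chain except that of $\tau_q$. The second formula in (13) now gives $t\lesssim\tau_{q+1}$. In the chain of $\tau_q$, the first formula gives

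$$\tau_q\lesssim t_{j-1}\lesssim\dots\lesssim t_0\approx t,$$

and $t_i\approx t_{j-1}$ for $i\ge j$. Thus all $t_i$ are in the stated range, and $|x_i|\lesssim1$.

The nonbasic wall of level $i$ is $\lesssim-4|X_{i-1}(t_{i-1})|$. The zeros of $X_{i-1}$ are multiples of $\delta$. So this quantity is $\lesssim-4\delta$ unless $X_{i-1}$ vanishes at $\tau_q$ or $\tau_{q+1}$, and these two exceptions are the walls in (13). □

**Lemma 4.2.** *Start from an iterate in position $q$.*

*(a) Until the next vertex step, the hypotheses of Lemma 4.1 hold along the path, the walls in $J$ form a regular set, and $r_{\rm old}<0$. The ordinary steps have total length $\sum\alpha=O_*(K^{-1})$, and they change the forces of the held walls by $O_*(K^{-1/2})$.*

*(b) In the next vertex step, if there is one, the walls of $J$ are the basic walls and the new wall of $\tau_{q+1}$. We have $t\approx\tau_{q+1}$ and $h\approx0$. No wall outside $J$ is violated for $0\le\alpha\le2$.*

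*(c) If this step is long, and the old wall of $\tau_{q+1}$ has force at most $5\epsilon$ at its start, then it ends in position $q+1$.*

**Proof.** Follow the ordinary steps for as long as the path is in $B$, the held walls are positive, and $r_{\rm old}<0$. We show that none of these conditions can be the first to fail.

By Lemma 4.1 the path does not reach the boundary of $B$. The only nonbasic wall that can be in $J$ is $r_{\rm new}$, and if it is, its chain is locked. So the walls of $J$ form a regular set.

By Lemma 2.1(d), $e^T\xi$ decreases at a rate of at least $K/3$ per unit of $\alpha$. Since $e^T\xi$ is bounded on $B$, the total step length is $O_*(K^{-1})$. For a held wall, $\hat\lambda_w-\lambda_w=O_*(K^{1/2})$. Its force therefore changes by $O_*(K^{-1/2})$ in total and stays above $\theta\gamma/2$.

To see that $r_{\rm old}$ stays negative, it suffices to prove $\hat r_{\rm old}<0$. Let $l$ be the largest missing level in the chain of $\tau_q$, with $l=-1$ if there is none. We claim that $\hat t_l\gtrsim\tau_q+\delta$. For $l=-1$ this follows from Lemma 2.1(a). Otherwise level $l$ carries a pull wall, so $\bar X_l'<0$, and the claim follows from $\hat x_l\le-K$.

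The basic walls at levels $l+1,\dots,j$ are in $J$, so they are $\approx0$ at $\hat y$. By (12) and (13), $\hat r_{\rm old}\lesssim-4\delta$. This proves (a).

There are $m-1$ basic walls. Hence a vertex step uses all of them together with $r_{\rm new}$. These $m$ walls are $\approx0$ at both $y$ and $\hat y$, and Lemma 2.1(d) gives

$$y\approx\hat y\approx(\tau_{q+1},X(\tau_{q+1})).$$

At the last point all other walls are at most $-4\delta$. This proves (b).

Each wall that is held in position $q+1$ belongs to $J$. It has $\lambda_w\ge0$ and $\hat\lambda_w\ge2\gamma$. If $\theta\le\alpha\le1$, its force after the step is at least $\theta\gamma$. The force of the old wall of $\tau_{q+1}$ becomes at most

$$5\epsilon-\theta2^{-k-2}<0.$$

If instead $|\alpha-1|\le K^{-2/3}$, each force in $J$ becomes $\hat\lambda_w+O_*(K^{-1/6})$, with the same conclusions. This proves (c). □

The interleaving of the chains supplies the force bound needed in (c).

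**Lemma 4.3.** *Suppose the first $q$ vertex steps are long. Then they end in positions $1,\dots,q$. At the start of the next vertex step, all basic walls of the locked chain have force at most $5\epsilon$.*

**Proof.** We use induction on $q$. By Lemma 4.2(c), only the last assertion needs proof. Let $w$ be a basic wall in the chain of $\tau_{q+1}$. The preceding fold of this chain is $\tau_{q+1}-N\delta$.

Suppose $q\ge N-1$. In each of the last $N-1$ vertex steps, $w$ belonged to $J$ and its chain was unlocked, so $\hat\lambda_w\le3\epsilon$. From the first of these steps onwards, $w$ was held. Its force was at most $K$ before that step. Each of these steps multiplied $\max\{\lambda_w-3\epsilon,0\}$ by at most $1-\theta$, up to an error $\approx0$. The intervening ordinary steps changed it by an amount $\approx0$. By (3),

$$\lambda_w\lesssim3\epsilon+(1-\theta)^{N-1}K\le4\epsilon.$$

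If $q<N-1$, then $w$ has been held since $y^0$, where its force was $\gamma<3\epsilon$. The same argument gives $\lambda_w\lesssim3\epsilon$. □

In particular, the level $0$ wall of the locked chain has force at most $5\epsilon$ at $y$ and at least $3/4$ at $\hat y$. Its weight is $K^{1/4}$, so in each such vertex step

$$D\ge\tfrac14K^{-1/4}. \tag{14}$$

**Lemma 4.4.** *With exact line search, each of the first $N2^{k-2}$ vertex steps satisfies $|\alpha-1|\le K^{-2/3}$.*

**Proof.** We prove this by induction, together with the assertion that all forces at the iterates are bounded above by $O_*(1)$.

Consider an ordinary step. The force of a wall in $J$ moves towards $\hat\lambda_w\le2$. A wall outside $J$ that becomes violated either belongs to a missing level or is $r_{\rm new}$. In both cases $\hat r_w\ge K$. In the first case this is Lemma 2.1(b). In the second, no chain is locked, so it follows from $\hat t\ge K/2$, (12) and (13).

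Such a wall contributes at least $K\lambda_w$ to the first sum in (11), where $\lambda_w$ is its force after the step. Since $\rho'(\alpha)=0$, Lemma 3.1 bounds that sum by $D\le2F(y^0)=O_*(K)$. Hence $\lambda_w=O_*(1)$, with a bound that does not depend on earlier steps.

Now consider a vertex step, and evaluate (11) at $\alpha=1\pm K^{-2/3}$. The first sum is empty by Lemma 4.2(b). The springs and the walls of level $0$ are still violated. Any other wall contributes at most

$$\bigl|(1-\alpha)\lambda_w+\alpha\hat\lambda_w\bigr|\,|\hat\lambda_w-\lambda_w|/K=O_*(K^{-1})$$

to the last sum. By (14), the term $(\alpha-1)D$ has absolute value at least $K^{-11/12}/4$, so it determines the sign of $\rho'$. The minimizer therefore lies between the two values of $\alpha$. After the step, the forces in $J$ are $\approx\hat\lambda_w$ and hence at most $3$. □

**Theorem 4.1.** *Let $k\ge4$ and $2^{-k}\le\theta\le1$. The system (4) is consistent and has $m=O(k^3/\theta)$ unknowns, with $m=20k+21$ if $\theta=1$. It has fewer than $3m$ inequalities, each involving at most two unknowns, and its coefficients have $O(k^2)$ bits.*

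*Run Newton's method from $y^0$ with arbitrary choices of $J$. Use either arbitrary positive step lengths satisfying (S1) and (S2), or exact line search throughout. Then each of the first $2^k$ iterates satisfies*

$$F(y)>\tfrac12F(y^0),$$

*although $\min F=0$.*

**Proof.** By Lemma 4.2(b), the premise of (S2) holds at vertex steps, so (S2) makes them long. For exact line search they are long by Lemma 4.4. By Lemma 4.3, each vertex step advances the position by exactly one.

There are $N2^{k-2}>2^k$ positions to pass before $t$ reaches $0$. Hence the first $2^k$ iterates lie in $B$. On $B$, formula (5) gives $F\ge F(y^0)-2>F(y^0)/2$. □

For fixed $\theta$ the number of iterations is $2^{\Omega(m^{1/3})}$, and the system does not depend on the rule. For exact line search, and for Armijo backtracking with $\beta\le1/2$, we may take $\theta=1$ and obtain $2^{\Omega(m)}$.

## 5. Hardness results

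Under these last two searches, the steps on (4) have length very close to $0$ or $1$. A second system with very small weights will therefore perform undamped Newton steps exponentially many times. We first show that undamped steps can compute.

A *NOR network* has $\nu\ge2$ nodes, each node $g$ having a set $P(g)$ of predecessors. It maps a state $b\in\{0,1\}^\nu$ to $\Psi(b)$, where $\Psi(b)_g=1$ exactly when $b_{g'}=0$ for all $g'\in P(g)$.

Suppose we are given a network, a node $o$, and a state $b^0$ whose orbit is eventually constant. Deciding whether node $o$ ends with value $1$ is PSPACE-hard, by the following standard reduction.

Take a halting polynomial space Turing machine whose final configurations are fixed points. Storing each bit together with its complement, compute the next configuration by a layered AND/OR circuit. Replace each layer by two NOR layers, and identify the output layer with the input layer. Initialize every layer with the values computed from the initial configuration. The network then runs the machine, and $o$ can be taken to be its acceptance bit. Since there are $2^\nu$ states, the orbit is constant from time $2^\nu$ on.

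For a given network, introduce unknowns $z_\pi$ and $u_{g,\pi}$, where the *phase* $\pi$ is taken modulo $3$. One unknown is eliminated by $z_0+z_1+z_2=1$. Put

$$v_{g,\pi}=z_\pi-u_{g,\pi}+\eta\Bigl(z_{\pi-1}-6\sum_{g'\in P(g)}u_{g',\pi-1}\Bigr),$$

and consider, for all $g$ and $\pi$, the inequalities

$$5z_\pi+z_{\pi+1}-z_{\pi+2}\le0,\qquad z_\pi-z_{\pi+1}-9z_{\pi+2}\le0, \tag{15}$$

$$\eta(1\pm u_{g,\pi})\le0,\qquad \eta v_{g,\pi}\le0. \tag{16}$$

Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb R^3$. A point *stores $b$ in phase $\pi$* if

- $\|z-e_\pi\|_\infty<1/20$ and $\|u\|_\infty<1/2$, and
- $v_{g,\pi+1}$ is positive when $b_g=1$ and negative when $b_g=0$.

**Lemma 5.1.** *Let $\eta=\nu^{-C}$ for a sufficiently large absolute constant $C$. At a point that stores $b$ in phase $\pi$, the Newton matrix of (15)–(16) is nonsingular for every choice of $J$, and its inverse is bounded by a power of $\nu$. Every point within distance $\eta^2$ of the result of the full step stores $\Psi(b)$ in phase $\pi+1$, and satisfies*

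$$|u_{g,0}+u_{g,1}+u_{g,2}-b_g/3|<1/6\qquad\text{for all }g. \tag{17}$$

**Proof.** By symmetry take $\pi=0$. In this proof, $O(\cdot)$ hides fixed powers of $\nu$ that do not depend on $C$.

The active inequalities of (15) have coefficient vectors

$$(5,1,-1),\qquad(1,-1,5),\qquad(1,-1,-9).$$

At $e_1$ their values are $1,-1,-1$. The gradient of half their sum of squares is thus $(3,3,3)$, which is normal to the plane $z_0+z_1+z_2=1$. That sum of squares is strictly convex on the plane, so $e_1$ is its unique minimizer.

Let $\chi_{g,\pi}$ be $1$ if the inequality $\eta v_{g,\pi}\le0$ is in $J$, and $0$ otherwise. Up to a constant, (16) contributes $\eta^2G$ to the least squares objective, where

$$G=\|u\|^2+\tfrac12\sum_{g,\pi}\chi_{g,\pi}v_{g,\pi}^2.$$

The assertions about the matrix follow.

Comparison with $(z,u)=(e_1,0)$ shows that the minimizer is $O(1)$. Stationarity in $z$ then gives $z=e_1+O(\eta^2)$. Stationarity in $u$ gives

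$$2u_{g,\pi}=\chi_{g,\pi}v_{g,\pi}+6\eta\sum_{g'':\,g\in P(g'')}\chi_{g'',\pi+1}v_{g'',\pi+1}. \tag{18}$$

Hence $(1+\chi_{g,\pi}/2)v_{g,\pi}=z_\pi+O(\eta)$. Since $\chi_{g,1}=b_g$, we obtain $u_{g,1}=b_g/3+O(\eta)$. In phases $0$ and $2$, all $u_{g,\pi}$ and $v_{g,\pi}$ are $O(\eta)$. This proves (17).

For $\pi=2$, the last term of (18) is therefore $O(\eta^2)$. Substitution into the definition of $v_{g,2}$ yields

$$\bigl(1+\tfrac12\chi_{g,2}\bigr)v_{g,2}=\eta\Bigl(1-2\sum_{g'\in P(g)}b_{g'}\Bigr)+O(\eta^2).$$

Thus $|v_{g,2}|\ge\eta/2$, and $v_{g,2}>0$ exactly when $\Psi(b)_g=1$. A displacement of size $\eta^2$ changes none of these conclusions. □

**Theorem 5.1.** *Let Newton's method use exact line search, or backtracking from $\alpha=1$ with a fixed contraction factor and a fixed Armijo parameter $\beta\in(0,1/2)$. The choice of $J$ is arbitrary. Then the following problem is PSPACE-hard.*

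*Given a consistent rational system (1), a rational starting point and a rational tolerance $\mathrm{tol}>0$, decide whether the first iterate with $F\le\mathrm{tol}$ has a positive first coordinate.*

**Proof.** Given a network with $o$ and $b^0$ as above, form (4) with $\theta=1$ and $k\ge\nu+2$. We also take $k$ larger than a constant depending on $\beta$. Powers of $\nu$ are then $O_*(1)$. For each inequality $\ell(z,u)\le0$ of (15)–(16), append

$$K^{-1}\bigl(\ell(z,u)-t/K\bigr)\le0. \tag{19}$$

The combined system is consistent: fix $z$ and $u$, put $x=X(t)$, and take $t$ large.

Extend $y^0$ by $z=e_0$, $u_{g,1}=(1-2b^0_g)/4$ and $u_{g,0}=u_{g,2}=0$. This point, and every point within distance $\eta^2$ of it, stores $b^0$ in phase $0$. Put $\mathrm{tol}=F(y^0)-1/4$.

We claim that after $q$ vertex steps, and until the next one, $(z,u)$ stores $\Psi^q(b^0)$ in phase $q$. We verify this inductively along with the conclusions of Section 4.

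Eliminating $(z,u)$ from a Newton least squares problem leaves the problem of Lemma 2.1, plus a convex quadratic in $t$ whose linear and quadratic coefficients are $O_*(K^{-3})$. So that lemma still applies. The terms (19) contribute a nonnegative amount to $F$, which is $O_*(K^{-2})$ at the starting point. Hence Lemmas 4.1–4.3 and (14) remain valid for the variables $(t,x)$.

The full step takes $(z,u)$ to the point described in Lemma 5.1, up to an error $O_*(|\hat t|/K)$. In an ordinary step this error is $O_*(1)$. By Lemma 4.2(a), a sequence of ordinary steps therefore moves $(z,u)$ by only $O_*(K^{-1})$.

In a vertex step the error is $O_*(K^{-1})$. Moreover, (19) contributes only $O_*(K^{-2})$ to $D$, $\rho$ and $\rho'$ on $[0,2]$. The proof of Lemma 4.4 thus remains valid for exact line search. For backtracking, we have

$$\rho(1)\le\rho(0)-D/2+O_*(K^{-2}),$$

so (14) and $\beta<1/2$ imply that the unit step is accepted.

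In both cases, from the end of one vertex step to the start of the next, $(z,u)$ stays within $O_*(K^{-2/3})<\eta^2$ of the point in Lemma 5.1. This proves the claim.

There is always a next vertex step. Otherwise infinitely many ordinary steps would stay in a compact set on which $F>0$. On that set $F'$ is bounded away from zero, because $F$ is convex with minimum $0$. The gradient is Lipschitz, and the Newton matrices come from a finite set of positive definite matrices. Either line search would then decrease $F$ by at least a fixed positive amount in every step, which is impossible.

Let $t^0$ be the initial value of $t$. By (5), the tolerance is not met while $t\le t^0+0.2$. After a vertex step all forces are at most $3$, so the wall terms in (5) are $\approx0$. The tolerance is therefore met no later than the first vertex step that ends with $t\ge t^0+0.3$. This is well within the range analysed in Section 4.

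By the time the tolerance is met, at least $0.2/\delta-1\ge2^k>2^\nu$ vertex steps have been taken. The network has then reached its final state. By (17), the quantity

$$u_{o,0}+u_{o,1}+u_{o,2}-1/6$$

is positive exactly when the final value of node $o$ is $1$.

An affine change of unknowns makes this quantity the first coordinate. Nonsingular Newton steps and both line searches are invariant under such a change. The whole construction takes polynomial time. □

Two questions are left open. Theorem 4.1 does not cover arbitrary step lengths; for example, a rule that always stops at the nearest breakpoint need not satisfy (S2). In Theorem 5.1 the tolerance is part of the input, and we make no claim about the point returned when the tolerance is zero.
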